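# A Sharp Exponent for the log–Sobolev Constant of Binary Balanced Matroids with Exponentially Many Bases

Claude

*Autonomous unpublished manuscript*

Jerrum and Son showed that the bases–exchange walk on a balanced matroid, making each exchange with probability $p$, has log–Sobolev constant at least $p/2$. We determine how much larger the constant can be for binary balanced matroids with $m$ elements and $2^{\Omega(m)}$ bases. Up to logarithmic factors, the answer is a factor $m^{\theta}$, where $\theta=\log_7(9/7)=0.129\ldots$. It is attained by a sequence of iterated 2–sums of the affine geometry $AG(3,2)$. In a minor–closed class of binary balanced matroids that omits a member of this sequence, the Jerrum–Son bound is tight within a factor $O(\log^5 m)$ for every matroid with $2^{\Omega(m)}$ bases.

## 1 Introduction

A simple way to sample a basis of a matroid is to propose random exchanges and accept those that produce a basis. Feder and Mihail [9] proved that this walk mixes rapidly on balanced matroids. Jerrum and Son [12] proved that its spectral gap and log–Sobolev constant satisfy $\lambda\ge 2p$ and $\alpha\ge p/2$, where $p$ is the probability of an individual exchange. Bounds of this order are now known for all matroids [3, 5]. Ercan [8] obtains the sharp inequality $\alpha\ge p$, and shows that $\lambda\ge 3p$ unless $U_{1,2}$ is a direct summand.

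These results settle the worst case. We ask how much better the log–Sobolev constant of a particular matroid can be. Two restrictions are needed to make this interesting, since $\alpha/p$ is nearly linear in the number $m$ of elements both for a single circuit and for large uniform matroids. The former has few bases and the latter need large fields. We therefore consider binary balanced matroids with $2^{\Omega(m)}$ bases. They include, for example, the cycle matroids of cubic graphs.

Our main results are a construction (Theorem 4.3) and a matching obstruction (Theorem 5.8). Together they show that the largest value of $\alpha/p$ for such matroids is

$$m^{\theta},\qquad \theta=\log_7(9/7),$$

up to logarithmic factors. The extremal matroids are trees of copies of $AG(3,2)$. They have circuits and cocircuits of size four, and the general bounds above give only $\alpha=\Omega(p)$ for them. They also characterise the minor–closed classes in which a polynomial improvement occurs (Corollary 6.2). In terms of running time, the fastest that the standard lazy walk can mix pointwise on a binary balanced matroid with $2^{\Omega(m)}$ bases is $m^{1.870\ldots}$ steps, again up to logarithmic factors (Example 6.4).

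The ratio $9/7$ is the amount by which the Fano plane violates Lehman's width–length inequality [15]. Its connection with $AG(3,2)$ is familiar from Seymour's work on flows [18]. To turn it into a log–Sobolev inequality we use couplings of the kind found in [12], arranged so that their errors add, rather than multiply, along the recursion. For the obstruction we find a basis admitting few exchanges. In a graph such a basis is a low–stretch spanning tree [2], and we use the trees of Abraham and Neiman [1] as a black box. Related work of Knauer [13] finds sparse bases of the cycle space of a regular matroid, but these need not consist of fundamental circuits.

Section 2 fixes notation. Section 3 defines the examples, and Section 4 estimates their spectral gap and log–Sobolev constant. Section 5 proves the obstruction, and Section 6 draws the consequences.

## 2 Log–Sobolev constants, degrees and mixing time

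Let $\mathcal M$ be a matroid of rank $n$ on $m$ elements, with set of bases $\Omega$, where $|\Omega|\ge2$. Two bases are *adjacent* if they differ by one exchange. Let $\delta(\mathcal M)$ be the minimum degree of the resulting graph. The *bases–exchange walk* $P$ moves to each adjacent basis with probability $p$ and otherwise stays put. The standard lazy walk has $p=1/(2mn)$. With expectations and norms taken under the uniform distribution $\pi$, put

$$\mathcal E(f,f)=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2,\qquad \mathcal L(f)=\mathrm E\Big[f^2\log\frac{f^2}{\|f\|_2^2}\Big].$$

The *spectral gap* is $\lambda=\inf\mathcal E(f,f)/\mathrm{Var}(f)$ and the *log–Sobolev constant* is $\alpha=\inf\mathcal E(f,f)/\mathcal L(f)$.

The *pointwise mixing time* is the least $t$ with $|P^t(x,y)/\pi(y)-1|\le 1/e$ for all $x,y$. For a lazy chain it is $O(\alpha^{-1}(1+\log\log|\Omega|))$ [6]. It bounds the total variation mixing time, which in turn is $\Omega(\lambda^{-1}-1)$.

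Taking $f$ to be the indicator of a basis of minimum degree gives

$$\alpha\le \frac{p\,\delta(\mathcal M)}{\log|\Omega|}.\tag{1}$$

A matroid is *balanced* if, in each of its minors, any two elements are negatively correlated in a uniformly random basis. We use two facts from Choe and Wagner [4].

* Any matroid built by 2–sums from copies of $U_{2,4}$ or $AG(3,2)$ is Rayleigh, and hence balanced.
* A binary matroid is balanced if and only if it has no $S_8$ minor. By a theorem of Seymour, such a matroid is built by direct sums and 2–sums from regular matroids and copies of $F_7$, $F_7^*$ and $AG(3,2)$.

Other matroid terminology follows [16]. Implied constants are absolute unless we say otherwise.

## 3 Towers

Let $Q$ be $U_{2,4}$ or $AG(3,2)$, with a *root* element $e_0$ and further elements $1,\dots,q$. All circuits and cocircuits of $Q$ have the same size $a+1$. Thus $(q,a)$ is $(3,2)$ or $(7,3)$. Let $Y$ be the set of bases of $Q$, which is closed under complementation.

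Call $i$ *active* in $y\in Y$ if $y\oplus\{i,e_0\}$ is a basis, and call this exchange the *flip at $i$*. Each basis has exactly $a$ active elements.

**Lemma 3.1** *Fix $i$, and split $Y$ into two halves according to whether $i\in y$. Each half is connected by flips at elements other than $i$. In each half, $i$ is active in a fraction $a/q$ of the bases.*

**Proof.** The automorphisms fixing $e_0$ are transitive on $1,\dots,q$, so $i$ is active in a fraction $a/q$ of $Y$. Complementation interchanges the halves and preserves activity and flips. It remains to show that the bases of $Q/i$ are connected by flips.

For $U_{2,4}$ they form a path on three vertices. For $AG(3,2)$ we have $Q/i=F_7$. Consider a basis $\{e_0,u,v\}$. If $u'$ is the third point of the line $e_0u$, we can reach $\{e_0,u',v\}$ through $\{u,u',v\}$. The third line through $e_0$ has a point $w\ne e_0$ off the line $uv$, and we can reach $\{e_0,u,w\}$ through $\{u,v,w\}$. These moves connect all bases containing $e_0$. Every other basis has a flip leading to one of them. □

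The *tower* $T_0$ is $U_{1,2}$, consisting of a root and one *leaf*. The tower $T_{k+1}$ is obtained from $Q$ by taking, at each of $1,\dots,q$, a 2–sum with a copy of $T_k$ along the root of that copy. It has root $e_0$ and $q^{k+1}$ leaves.

Let $\Omega_k$ be the set of bases of $T_k$. A basis has *type* 0 if it contains the root, and type 1 otherwise. A basis of a 2–sum comes from bases of the two summands of which exactly one contains the common element. Hence a basis of $T_{k+1}$ is a tuple $x=(x_1,\dots,x_q)\in\Omega_k^q$ for which there is a $y\in Y$, necessarily unique, with

$$i\in y\iff x_i\text{ has type }1\qquad(1\le i\le q).$$

A *flip* of a tower is an exchange involving its root. It changes exactly one leaf. So a flip of $x$ is precisely a flip of one coordinate $x_i$, where $i$ is active in $y$. By induction, the flips form an $a^k$–regular bipartite graph on $\Omega_k$, whose sides are the two types. In particular the types are equally numerous. For uniform $x\in\Omega_{k+1}$, therefore, $y$ is uniform, and given $y$ the coordinates are independent and uniform within their types.

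For $k\ge1$ let $\mathcal D_k(Q)$ be the 2–sum of two copies of $T_k$ along their roots. Its bases are the pairs $(x,z)\in\Omega_k^2$ of opposite types. It is balanced, has $m=2q^k$ elements and rank $m/2$, and its bases are closed under complementation. The recurrence $|\Omega_{k+1}|/2=(|Y|/2)(|\Omega_k|/2)^q$, with $|Y|=6$ or $56$, shows that it has

$$2(|Y|/2)^{2(q^k-1)/(q-1)}\ge 2^{m/2}$$

bases. We abbreviate the binary matroid $\mathcal D_k(AG(3,2))$ to $\mathcal D_k$.

**Remark:** For $Q=U_{2,4}$, the bases of $T_k$ are the usual hard inputs to recursive majority [11], those on which no gate is unanimous.

## 4 Spectral gap and log–Sobolev constant of towers

We treat both constants together. Let $\Phi$ denote either $\mathrm{Var}$ or $\mathcal L$. Two properties are standard. First, for any random variable $y$,

$$\Phi(f)=\mathrm E\,\Phi(f\mid y)+\Phi(\bar f),\tag{2}$$

where $\bar f(y)=\mathrm E[f\mid y]$ for the variance and $\bar f(y)=\mathrm E[f^2\mid y]^{1/2}$ for $\mathcal L$. Second, $\Phi$ *tensorises*: on a product space, $\Phi(f)\le\sum_i\mathrm E\,\Phi_i$, where $\Phi_i$ is computed in coordinate $i$ with the others fixed. We need one more property.

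**Lemma 4.1** *For the uniform distribution on $N$ points,*

$$\big|\sqrt{\Phi(f)}-\sqrt{\Phi(g)}\big|\le\Lambda\|f-g\|_2,$$

*where $\Lambda=1$ for the variance and $\Lambda=\sqrt{2+\log N}$ for $\mathcal L$.*

**Proof.** For the variance this is the triangle inequality. For $\mathcal L$, put $u=f^2/\|f\|_2^2\le N$. The gradient of $\mathcal L$ in $L^2(\pi)$ is $2f\log u$, and $\mathcal L(f)=\|f\|_2^2\,\mathrm E[u\log u-u+1]$. We claim that

$$u\log^2u\le(2+\log^+u)(u\log u-u+1).$$

Put $u=e^t$. For $t\le0$ the claim reads $t^2/2\le e^{-t}-1+t$, which is true. For $t\ge0$ it reads $t-2+(2+t)e^{-t}\ge0$. This function vanishes at zero and has derivative $1-(1+t)e^{-t}\ge0$.

Thus $\|\nabla\mathcal L\|_2^2\le4\Lambda^2\mathcal L$, and $\sqrt{\mathcal L+\eta}$ is $\Lambda$–Lipschitz for every $\eta>0$. Let $\eta\to0$. □

For $f:\Omega_k\to\mathbb R$ let $\mathcal F_k(f)=\mathrm E(f(x)-f(x'))^2$, where $x$ is uniform and $x'$ is a uniformly random flip of $x$. A coordinate can move only while it is active. The next lemma accounts for the inactive coordinates without losing a constant factor at each level.

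**Lemma 4.2** *We have $\Phi(f)\le R_k^2\,q^k\,\mathcal F_k(f)$, where $R_k=O(1)$ for the variance and $R_k=O(k+1)$ for $\mathcal L$.*

**Proof.** The case $k=0$ is Lemma 4.1 with $g$ constant. Let $f:\Omega_{k+1}\to\mathbb R$ and write $\mathcal F=\mathcal F_{k+1}(f)$. Let $\Phi_i$ be computed in the coordinate $x_i$, with its type and all other coordinates fixed. Put $g_i(y)=\mathrm E[\Phi_i\mid y]^{1/2}$. By (2) and tensorisation,

$$\Phi(f)\le\sum_i\|g_i\|_2^2+\Phi(\bar f).\tag{3}$$

Whether $i$ is active is determined by the other coordinates. If it is, then $x_i$ is conditionally uniform on all of $\Omega_k$. Apply the induction hypothesis in that coordinate, use (2) to condition on its type, and sum over $i$. Since a random flip chooses among $a$ active coordinates, we obtain

$$\sum_i\mathrm E\big[g_i^2\,\mathbf 1_{i\text{ active}}\big]\le R_k^2\,q^k\,a\,\mathcal F.\tag{4}$$

Now let $y,y'$ differ by a flip at $j$. Draw $x$ conditionally on $y$, and obtain $x'$ by a random flip of $x_j$. By regularity, $x'$ has the conditional distribution given $y'$. Moreover,

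$$\mathrm E\big[(f(x)-f(x'))^2\mid y\big]\le a|Y|\mathcal F.$$

The triangle inequality gives $|\bar f(y)-\bar f(y')|\le\sqrt{a|Y|\mathcal F}$. Flips connect $Y$, so Lemma 4.1 yields $\Phi(\bar f)=O(\mathcal F)$.

For $i\ne j$ the coupling is independent of $x_i$. Lemma 4.1 in coordinate $i$, followed by the triangle inequality in the others, gives

$$|g_i(y)-g_i(y')|\le\Lambda\sqrt{a|Y|\mathcal F}.$$

Here $\Lambda=1$ for the variance, and $\Lambda^2\le2+q^k$ for $\mathcal L$, because $|\Omega_k|\le2^{q^k}$. By Lemma 3.1, $g_i$ varies by $O(\Lambda\sqrt{\mathcal F})$ on each half of $Y$. Compare its values with their root mean square over the bases of that half in which $i$ is active. These form a fraction $a/q$, so

$$\|g_i\|_2\le\Big(\frac qa\,\mathrm E\big[g_i^2\,\mathbf 1_{i\text{ active}}\big]\Big)^{1/2}+O(\Lambda\sqrt{\mathcal F}).$$

Together with (3) and (4), this gives

$$\sqrt{\Phi(f)}\le\big(R_kq^{(k+1)/2}+O(\Lambda)\big)\sqrt{\mathcal F}.$$

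We may therefore take $R_{k+1}=R_k+O(\Lambda q^{-k/2})$. The increments are summable for the variance and bounded for $\mathcal L$. □

**Theorem 4.3** *Let $\theta_Q=\log_q(a^2/q)$. The bases–exchange walk on $\mathcal D_k(Q)$, which has $m=2q^k$ elements, satisfies*

$$\lambda=\Theta(p\,m^{\theta_Q})\qquad\text{and}\qquad\alpha=\Omega(p\,m^{\theta_Q}/\log^2m).$$

**Proof.** Flipping both members of a basis $(x,z)$ adds one leaf and removes another, so it is an exchange. Let $\mathcal G=\mathrm E(f(x,z)-f(x',z'))^2$ for independent random flips. There are $a^{2k}$ such exchanges from each basis, whence $\mathcal E(f,f)\ge pa^{2k}\mathcal G/2$.

Condition on the type of $x$ and tensorise. The double flip couples the two conditional distributions, so

$$\Phi(f)\le\mathrm E\,\Phi_x+\mathrm E\,\Phi_z+O(\mathcal G).$$

Fix an edge of the flip graph of the second tower. Apply Lemma 4.2 to $x\mapsto f(x,z)$, where $z$ is the end of this edge whose type is opposite to that of $x$. Averaging over the edge and using (2) gives $\mathrm E\,\Phi_x\le R_k^2q^k\mathcal G$. The same holds for $\Phi_z$. Since $(a^2/q)^k=(m/2)^{\theta_Q}$, both lower bounds follow.

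For the upper bound on $\lambda$, observe that every other exchange consists of flips in two sibling copies of some $T_j$, $j<k$. As $a^2>q$, every degree is at most

$$a^{2k}+\sum_{j<k}2q^{k-j-1}\cdot q^2a^{2j}=O(a^{2k}).$$

The indicators of the $m$ elements each have variance $1/4$, and their Dirichlet forms sum to $p$ times the average degree. Hence $\lambda=O(pa^{2k}/m)$. □

## 5 Bases of small degree in binary balanced matroids

From now on $\theta=\log_7(9/7)$. In view of (1), we want a basis with about $m^{1+\theta}$ neighbours. We shall cut a decomposition tree of the matroid into paths, and replace the parts hanging off each path by weighted gadgets of at most three elements. Copies of $AG(3,2)$ will be the only significant source of growth in the total weight.

### 5.1 Weighted matroids

Give each element a positive *length* $\ell(e)$ and *capacity* $c(e)$, both extended additively to sets. The *weight* of a set $X$ is $W(X)=\sum_{e\in X}\ell(e)c(e)$, and $W$ alone is the weight of the ground set. The *cost* of a basis $B$ is

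$$W+\sum c(e)\ell(f),$$

summed over the $e\notin B$ and $f\in B$ for which $B-f+e$ is a basis. Let $\mathrm{opt}$ be the least cost. A matroid has *stretch at most $s$* if $\mathrm{opt}\le sW$ for all lengths and capacities. Dualising, while interchanging $\ell$ and $c$, preserves cost.

Every connected graph on $v$ vertices with positive edge lengths has a spanning tree in which the average over edges $e$ of (tree distance between the ends of $e$)$/\ell(e)$ is $O(\log v\log\log v)$ [1]. To allow capacities, replace each of the $m$ edges by $\lceil m\ell(e)c(e)/W\rceil$ parallel copies and subdivide each copy. It follows that graphic and cographic matroids on $O(m)$ elements have stretch $O(\log^2m)$. A matroid of rank $r$ has stretch at most $r+1$, as a basis of minimum length shows.

**Lemma 5.1** *Let $g$ belong to a circuit $C$. Delete $g$, and add $c(g)$ to the capacity of each other element of $C$. The old optimum is at most the new optimum plus $\ell(g)c(g)$. The same holds if $C$ is a cocircuit, $g$ is contracted, and $\ell(g)$ is added to the other lengths in $C$.*

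**Proof.** A basis $B$ of the deletion is a basis of the original matroid. The part of $B$ needed to span $g$ is contained in the union of the parts needed to span the elements of $C-g$. The added capacities pay for this union. The second statement is dual. □

Let $\omega(A)=r(A)+r^*(A)-|A|$ be the connectivity function. It is symmetric and submodular, and does not increase under taking minors. The use of positions in the next proof is in the spirit of Lee and Sidiropoulos's treatment of pathwidth [14].

**Lemma 5.2** *Suppose the ground set is partitioned into $E_1,\dots,E_t$, with $\omega(E_1\cup\dots\cup E_i)\le2$ for all $i$. If the restriction to each $E_i$ has stretch at most $s$, then the matroid has stretch $O(s)$.*

**Proof.** Choose an optimal basis $B_i$ of each $E_i$. Delete the other elements by Lemma 5.1, using their fundamental circuits. The additive terms total at most $W$, and the new weight is at most $sW$.

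Every $Z\subseteq B_i$ now has $\omega(Z)=r^*(Z)\le r^*(B_i)=\omega(B_i)\le4$. List the remaining elements $e_1,e_2,\dots$ part by part. Then every initial segment has connectivity at most 6. For any matroid with such a listing we claim that

$$\mathrm{opt}\le\Psi:=\sum_jb^{\min(j,7)}\ell(e_j)c(e_j),\qquad b=14^7.$$

The first seven elements (or all of them, if there are fewer) contain a circuit or cocircuit $C$, since otherwise their connectivity would equal their number. By duality assume that $C$ is a circuit. Delete, by Lemma 5.1, the element $e_j\in C$ maximising $(b/14)^j\ell(e_j)$.

No coefficient in $\Psi$ increases. Another element $e_i\in C$ has new coefficient $b^i$ if $i<j$, and $b^{i-1}$ if $i>j$. In both cases this coefficient times $\ell(e_i)$ is at most $b^j\ell(e_j)/14$. So $\Psi$ falls by at least $(1-6/14)b^j\ell(e_j)c(e_j)\ge\ell(e_j)c(e_j)$. The claim follows by induction, and implies the lemma. □

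### 5.2 Paths, cuts and area

Let $X$ be a weighted family of vectors over $GF(2)$, and let $U$ be a subspace of its span $\langle X\rangle$ with $\dim U\le2$. For $u\in U$, a *$u$–path* is a subset of $X$ with sum $u$. Let $d(u)$ be the least length of a $u$–path. For a linear functional $\varphi$ on $U$, a *$\varphi$–cut* is the support in $X$ of an extension of $\varphi$ to $\langle X\rangle$.

We define the *area* $\nu(X,U)$ as follows. It is zero if $U=0$. If $U=\{0,u\}$, it is $d(u)\kappa$, where $\kappa$ is the least capacity of a cut for the nonzero functional.

If $U=\{0,u_1,u_2,u_3\}$, let $\varphi_i$ have kernel $\{0,u_i\}$. For $\{i,j,k\}=\{1,2,3\}$ put

$$\xi_i=\tfrac12\big(d(u_j)+d(u_k)-d(u_i)\big)\ge0,$$

so that $d(u_i)=\xi_j+\xi_k$. Let $\kappa_i$ be the least capacity of a $\varphi_i$–cut disjoint from some shortest $u_i$–path, or $\infty$ if there is none. The area is $\sum_{\xi_i>0}\xi_i\kappa_i$.

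**Lemma 5.3** *If $X\cup(U\setminus\{0\})$ is regular, then $\nu(X,U)\le W(X)$.*

**Proof.** Suppose $\dim U=2$. Take a totally unimodular representation in which the columns $u_1,u_2,u_3$ sum to zero, and let $R$ be its real row space. Recall that each vector of $R$ is a nonnegative combination of $\{0,\pm1\}$–vectors of $R$ that are supported on cocircuits and agree with it in sign. The same holds for $R^\perp$ and circuits.

We claim that any $\tau\in\mathbb R^3$ with $\sum\tau_i=0$ and $|\tau_i|\le d(u_i)$ extends to a vector $t\in R$ with $|t(e)|\le\ell(e)$ on $X$. By Farkas' lemma and the decomposition just recalled, it suffices to check

$$\sum_iz(u_i)\tau_i\le\ell(Z)$$

for each signed circuit $z$, where $Z$ is its support in $X$. This is clear if the circuit contains none, one or all of the $u_i$. If it contains just $u_j$ and $u_k$, then $Z$ is a $u_i$–path. Also $z(u_j)=z(u_k)$, since otherwise $Z$ would span both $u_j-u_k$ and $u_j+u_k$ over the reals, and hence $u_j$. So the left side is at most $|\tau_i|\le\ell(Z)$, proving the claim.

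We now use Hu's sum–and–difference device [10]. Let $v_1=(0,1,-1)$, $v_2=(-1,0,1)$ and $v_3=(-1,1,0)$. Extend $\pm\xi_1v_1+\xi_2v_2+\xi_3v_3$ to vectors $t^\pm$, and decompose $(t^+-t^-)/2$ and $(t^++t^-)/2$ into signed cocircuits. By sign agreement, the first yields $\varphi_1$–cuts with total coefficient $\xi_1$. The second yields $\varphi_2$–cuts and $\varphi_3$–cuts with totals $\xi_2$ and $\xi_3$. The cuts containing $e$ have total coefficient at most $\max|t^\pm(e)|\le\ell(e)$.

A shortest $u_i$–path meets all the $\varphi_j$–cuts and $\varphi_k$–cuts. These use up its whole length $\xi_j+\xi_k$, so it avoids every $\varphi_i$–cut with positive coefficient. Summing capacities gives $\nu\le W(X)$.

If $U=\{0,u\}$, extend the single value $d(u)$ and decompose it in the same way. □

The next lemma is a quantitative form of Lehman's example [15].

**Lemma 5.4** *Let $U=\{0,u\}$. If $X+u$ is $F_7$ or $F_7^*$, then $\nu(X,U)\le W(X)$. If $X+u$ is $AG(3,2)$, then*

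$$\nu(X,U)\le W(X)+2\min_{e\in X}\ell(e)c(e).$$

**Proof.** Write $d=d(u)$. For $F_7$, identify $X$ with the edges of $K_4$. The minimal cuts are the four vertex stars, and the minimal paths are the minimal edge covers. Thus $c/\kappa$ is a fractional edge cover. The support of an extreme fractional edge cover consists of disjoint stars and odd cycles covering all vertices, and on four vertices no odd cycle can occur. So $c/\kappa$ dominates a convex combination of edge covers, and $d\kappa\le W(X)$. By continuity this also holds for nonnegative weights. Duality interchanges paths and cuts, which settles $F_7^*$.

For $AG(3,2)$, the minimal paths and the minimal cuts are both the lines of one Fano plane on $X$. Put $s=\min\ell$, $t=\min c$, $\ell'=\ell-s$ and $c'=c-t$. The least length and capacity of a line become $d'=d-3s$ and $\kappa'=\kappa-3t$.

Contracting a point at which $\ell'$ vanishes gives $F_7$, so $\sum\ell'c'\ge d'\kappa'$. The three lines through that point show that $\sum\ell'\ge3d'$. Similarly $\sum c'\ge3\kappa'$. Therefore

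$$W(X)\ge d'\kappa'+3td'+3s\kappa'+7st=d\kappa-2st,$$

and $st\le\min\ell(e)c(e)$. □

### 5.3 Gadgets

Fix $0<\varepsilon\le1$. Let $\Delta$ be a basis of $U$ with its own lengths and capacities. Given $F\subseteq\Delta$, a *solution for $F$* is a set $I\subseteq X$ such that $F\subseteq\langle I\rangle$ and the disjoint union of $I$ and $\Delta\setminus F$ is a basis of $\langle X\rangle$.

Expand vectors in this basis. Let $I(v)$ be the set of members of $I$ in the expansion of $v$. For $u\in\Delta\setminus F$, let $K(u)$ be the set of $e\in X$ whose expansion contains $u$. We say that $\Delta$ *simulates $X$ with overhead $A$* if every $F\subseteq\Delta$ has a solution with

$$\begin{gathered}\ell(I(u))\le\ell(u)\quad(u\in F),\qquad c(K(u))\le c(u)\quad(u\in\Delta\setminus F),\\ \sum_{e\in X\setminus I}c(e)\,\ell(I(e))\le A.\end{gathered}\tag{5}$$

When $\dim U=2$, a *star* $\Gamma$ consists of three weighted *legs* $g_i=w+u_i$, where $w$ is a new independent vector. For a leg $h$, let $\Gamma^h$ be the basis $\{g+h:g\ne h\}$ of $U$, in which $g+h$ has length $\ell(g)+\ell(h)$ and capacity $c(g)$. The star simulates $X$ with overhead $A$ if all three bases $\Gamma^h$ do.

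A *gadget* is either a weighted basis of $U$, or a star whose legs, in every order $g,g',h$, satisfy

$$c(g)\ell(h)\le W(\Gamma)/\varepsilon,\qquad\ell(h)\le\frac2\varepsilon\big(\ell(g)+\ell(g')\big).\tag{6}$$

**Lemma 5.5** *Suppose that $\nu=\nu(X,U)$ is finite and that every minor of $X$ has stretch at most $s$. Then some gadget of weight at most $(1+\varepsilon)^3\nu$ simulates $X$ with overhead $O((sW(X)+\nu)/\varepsilon)$.*

**Proof.** We first choose the gadget. If $U=0$ it is empty. If $U=\{0,u\}$ it is $u$, with length $d(u)$ and capacity $\kappa$. Otherwise consider the star $\Gamma$ with lengths $\xi_i$ and capacities $\kappa_i$. If some $\Gamma^h$ has weight at most $(1+\varepsilon)\nu$, choose it. This covers the case that some $\xi_i$ vanishes.

In the remaining case choose $\Gamma$. Then $\xi_i(\kappa_j+\kappa_k-\kappa_i)>\varepsilon\nu$ for all $i$. Order the legs so that $\kappa_1\ge\kappa_2\ge\kappa_3$. Taking $i=1$ gives $\kappa_1<\kappa_2+\kappa_3$ and $\xi_1\kappa_3>\varepsilon\nu\ge\varepsilon\xi_1\kappa_1$. So the capacities differ by factors of at most $1/\varepsilon$, which gives the first part of (6). Taking $i=2$ now gives $\xi_2\kappa_3>\varepsilon\nu/2$. Since every $\xi_i\le\nu/\kappa_3$, the second part follows.

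Finally, multiply all lengths and capacities of the gadget by $1+\varepsilon$. Let $\Delta$ be the gadget or, for a star, one of its three bases. In all cases $W(\Delta)=O(\nu/\varepsilon)$.

Given $F\subseteq\Delta$, we select a $u$–path for each $u\in F$ and a $u^*$–cut for each $u\in\Delta\setminus F$, where the $u^*$ form the basis dual to $\Delta$. The union $J$ of the paths will be disjoint from the union $K$ of the cuts. We also arrange that

$$\ell(Z\cap J)\le\beta\,\ell(Z\setminus J),\qquad c(D\cap K)\le\gamma\,c(D\setminus K)\tag{7}$$

for every 0–path $Z$ and every 0–cut $D$ disjoint from $J$.

* If at most one path and at most one cut are needed, use those in the definition of the area. Comparing them with their symmetric differences with $Z$ and $D$ gives (7) with $\beta=\gamma=1$.
* If two paths are needed, let $J_1$ be a shortest path for the first vector. Let $J_2$ be shortest for the second after the lengths outside $J_1$ have been multiplied by $1+\varepsilon$. Let $z_1,z_2,z_{12},z_0$ be the lengths of the parts of $Z$ lying in $J_1$ only, $J_2$ only, both, and neither. Minimality gives
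$$z_1+z_{12}\le z_2+z_0,\qquad(1+\varepsilon)z_2+z_{12}\le z_1+(1+\varepsilon)z_0.$$
Adding these yields $z_2\le3z_0/\varepsilon$. So (7) holds with $\beta=7/\varepsilon$ and $\gamma=0$.
* If two cuts are needed, the same argument with capacities gives $\beta=0$ and $\gamma=7/\varepsilon$.

By (7), $J$ is independent. Let $I_0$ be an optimal basis of $X/J\setminus K$, and put $I=J\cup I_0$. The functionals defining the selected cuts vanish on $I$, so $I\cup(\Delta\setminus F)$ is independent. A functional vanishing on this set vanishes on $U$ and has support within $K$. It is therefore zero, by (7). Hence $I$ is a solution. The sets $I(u)$ and $K(u)$ are the selected paths and cuts, so the first line of (5) holds.

For $f\in I_0$, the set $D_f=\{e\in X:f\in I(e)\}$ is a 0–cut disjoint from $J$. Also $D_f\setminus K$ is the fundamental cocircuit of $f$ in $X/J\setminus K$. By (7),

$$\sum_{e\notin I}c(e)\,\ell(I(e)\cap I_0)\le\sum_{f\in I_0}\ell(f)c(D_f)\le(1+\gamma)sW(X).$$

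It remains to count the length in $J$, so assume $F\ne\emptyset$. For $e\notin I\cup K$, apply (7) to $Z=I(e)+e$ to get

$$\ell(I(e)\cap J)\le\beta\big(\ell(e)+\ell(I(e)\cap I_0)\big).$$

If $e\in K$, then $\beta=1$ and $\Delta\setminus F$ is a single vector $u$. Taking for $Z$ the symmetric difference of $I(e)+e$ and a shortest $u$–path gives the same inequality with an extra term $d(u)$. These terms contribute $c(K)d(u)\le W(\Delta)$. The overhead is thus at most $(1+\beta)(1+\gamma)sW(X)+\beta W(X)+W(\Delta)$. □

Simulations can be composed without multiplying the earlier overheads.

**Lemma 5.6** *Let $X$ be partitioned into $X_0,X_1,\dots,X_r$. For $j\ge1$, let a gadget $\Gamma_j$ on $U_j\subseteq\langle X_j\rangle$ simulate $X_j$ with overhead $A_j$. Put $V=\langle X_0\rangle+\sum U_j$. Suppose that $U\subseteq V$ and*

$$\dim\langle X\rangle=\dim V+\sum_{j\ge1}(\dim\langle X_j\rangle-\dim U_j).\tag{8}$$

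*If a gadget on $U$ simulates $N=X_0\cup\Gamma_1\cup\dots\cup\Gamma_r$ with overhead $A$, then it simulates $X$ with overhead $\sum A_j+(5A+2W(N))/\varepsilon$.*

**Proof.** Fix $\Delta$ and $F$, and let $J\subseteq N$ be a solution satisfying (5). We first remove the stars.

The set $J$ contains a leg of each star $\Gamma_j$, since only its legs involve its new vector. Each $J(u)$, $u\in F$, contains either none or two of these legs, and any two pairs of legs intersect. So we can choose a leg $h_j\in J$ belonging to every such pair.

Apply the linear map that fixes $V$ and sends each $h_j$ to zero. It carries the other legs of $\Gamma_j$ to $\Delta_j=\Gamma_j^{h_j}$. For the gadgets that are not stars put $\Delta_j=\Gamma_j$. Dropping the $h_j$ from $J$ gives a solution $J'$ in $X_0\cup\bigcup\Delta_j$, with the same expansions apart from the $h_j$.

Consider the length that a star contributes to an expansion. For a pair of legs containing $h_j$ it is unchanged. For the other pair it grows by a factor of at most $5/\varepsilon$, by (6). An odd number of legs occurs only in the expansion of a leg $g\notin J$ of the same star. There is then just one, and the length grows by at most $\ell(h_j)$. By (6), this costs at most $W(\Gamma_j)/\varepsilon$ for each of at most two legs $g$. Hence $J'$ satisfies (5) with overhead $A'=(5A+2W(N))/\varepsilon$.

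Now take solutions $I_j\subseteq X_j$ for $F_j=J'\cap\Delta_j$, with associated sets $K_j(\cdot)$. Put $I=(J'\cap X_0)\cup\bigcup I_j$. The set $I\cup(\Delta\setminus F)$ spans $V$, and therefore all of $X$. By (8) it has the size of a basis. So $I$ is a solution.

An expansion in $J'$ becomes one in $I$ on replacing each $g\in F_j$ by $I_j(g)$, and this does not increase its length. That deals with $F$ and with $X_0$. For $e\in X_j\setminus I_j$ we have

$$e=\sum I_j(e)+\sum_{g\in\Delta_j\setminus F_j:\ e\in K_j(g)}g.$$

Expand each $g$ on the right, and recall that $c(K_j(g))\le c(g)$. The capacities of the sets $K(u)$ are then no larger than for $J'$, and the overhead is at most $\sum A_j+A'$. □

### 5.4 The decomposition

Let $\mathcal M$ be a connected binary balanced matroid on $m\ge2$ elements. Decompose it along 2–sums as in Section 2. Then decompose its regular summands by Seymour's theorem [17], in the tree form given by Dinitz and Kortsarz [7]. The result has the following description.

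There is a tree whose nodes carry sets of binary vectors, called *pieces*. The spans of adjacent pieces are glued along a subspace of dimension at most two, whose nonzero vectors belong to both pieces. No other linear relations are imposed. Each element of $\mathcal M$ is assigned to a node and represented by a vector of its piece. There are two kinds of piece:

* *regular* pieces, each of which is graphic, cographic or of rank at most five;
* *exceptional* pieces, which are copies of $F_7$, $F_7^*$ or $AG(3,2)$.

By inserting pieces of rank one, we may assume that an exceptional node carries no element of $\mathcal M$ and has exactly one neighbour at each of its points. Each point is spanned by the elements in the corresponding branch. We shall use the standard fact that gluing regular pieces along points or triangles preserves regularity [16].

Root the tree at a regular node. Let $X_t$ be the set of elements at or below $t$, and discard nodes for which it is empty. Let $U_t$ be the intersection of $\langle X_t\rangle$ with the subspace glued to the parent. At the root put $U_t=0$.

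Define $\mu(t)$ recursively as the number of elements at $t$, plus the sum of $\mu$ over the children of $t$. If the piece at $t$ is $AG(3,2)$, add twice the minimum of $\mu$ over its seven children.

**Lemma 5.7** *At the root, $\mu\le m^{1+\theta}$. If $\mathcal M$ has no $\mathcal D_k$ minor, then also $\mu\le3^km$.*

**Proof.** The function $(\sum_{i=1}^7m_i)^{1+\theta}-\sum_{i=1}^7m_i^{1+\theta}$ is nondecreasing in each $m_i\ge0$. Lower all the variables to their minimum. Since $7^{1+\theta}=9$, the function is at least $2\min m_i^{1+\theta}$. Induction now gives $\mu(t)\le|X_t|^{1+\theta}$.

Let $\rho(t)$ be the greatest number of levels in a complete 7–ary tree of $AG(3,2)$ nodes embedded at or below $t$, with the seven successors of each node in different branches. If $t$ is an $AG(3,2)$ node, some child has smaller $\rho$. Bounding the minimum by the value at that child counts it three times in all. Induction gives $\mu(t)\le3^{\rho(t)}|X_t|$.

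Suppose $\rho\ge k+1$ at the root, and remove the nodes of an embedded tree with $k+1$ levels. Each remaining region is a connected matroid, attached to the removed nodes at one or two points. Any two elements of a connected matroid carry a $U_{1,2}$ minor. Reduce each region to such a minor, on its two attachment points or on its one attachment point and an element of $\mathcal M$. This exhibits $T_{k+1}$ as a minor. Reducing its top copy of $AG(3,2)$ in the same way gives $\mathcal D_k$. □

**Theorem 5.8** *Every binary balanced matroid $\mathcal M$ on $m\ge2$ elements satisfies*

$$\delta(\mathcal M)=O(m^{1+\theta}\log^5m).$$

*If $\mathcal M$ has no $\mathcal D_k$ minor, then $\delta(\mathcal M)=O(3^km\log^5m)$.*

**Proof.** Degrees add over direct sums, so assume that $\mathcal M$ is connected. Give its elements unit lengths and capacities. Join each internal node to a child with the largest $\mu$. This partitions the tree into *heavy paths*. Moving to any other child at least halves $\mu$. As $\mu\le m^2$, a descent from the root meets at most $H=1+2\log_2m$ heavy paths. Set $\varepsilon=1/H$.

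Let $t$ be the top of a heavy path, and suppose that descents from $t$ meet at most $h\le H$ heavy paths. We prove by induction that $X_t$ is simulated by a gadget on $U_t$ with

$$\text{weight}\le(1+\varepsilon)^{3h}\mu(t),\qquad\text{overhead}\le Ch\,\varepsilon^{-2}\mu(t)\log^2m,\tag{9}$$

where $C$ is an absolute constant. Obtain $N$ from $X_t$ by replacing each branch hanging off the path by its gadget. Then $|N|\le3m$, and the gluing ensures the linear–algebraic hypotheses of Lemma 5.6.

*Every minor of $N$ has stretch $O(\log^2m)$.* Take a minor, with arbitrary weights. If no leg of some star has been contracted, its surviving legs form a disjoint union of cocircuits. Contract the one of largest capacity, using Lemma 5.1. Doing this for all such stars at most doubles the weight, and incurs additive terms of at most the original weight.

What remains is a minor of a family of vectors from the pieces on the path. Group its elements by node. Initial unions of groups have connectivity at most two. For a given group, the contractions made elsewhere amount to contracting vectors of the glued subspaces, and these belong to its piece. So each group is graphic, cographic or of rank at most five. Lemma 5.2 applies.

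*The area of $N$ satisfies*

$$\nu(N,U_t)\le W(N)+2\sum_v\min_jW(\Gamma_j),\tag{10}$$

*where $v$ ranges over the $AG(3,2)$ nodes of the path, and $j$ over the six children of $v$ off the path.* Suppose a subfamily is glued to the rest along a single vector $u$ in its span. Replace it by $u$, with its values $d(u)$ and $\kappa$ as length and capacity. Shortest path lengths for $U_t$ are unchanged. A disjoint path and cut in the new family lift to a disjoint path and cut in the old one, with the same length and capacity. Hence the area does not decrease.

Work up the path, making this replacement just below and just above each exceptional node. Replacing a regular subfamily does not increase the weight, by Lemma 5.3. Stars preserve regularity here, since a star together with its triangle is $M(K_4)$. Replacing an exceptional piece increases the weight by at most the term allowed in (10), by Lemma 5.4. A last application of Lemma 5.3 proves (10).

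The child on the path has the largest $\mu$, so omitting it does not change the minimum of $\mu$ over the children. By the induction hypothesis and the definition of $\mu$, both $W(N)$ and $\nu(N,U_t)$ are therefore at most

$$(1+\varepsilon)^{3(h-1)}\mu(t)\le e^3\mu(t).$$

Lemmas 5.5 and 5.6 give a gadget of the weight required in (9). Its overhead exceeds the sum of the branch overheads by $O(\varepsilon^{-2}\mu(t)\log^2m)$. This proves (9).

At the root, a solution is a basis of $\mathcal M$, and the last sum in (5) is its degree. Thus $\delta(\mathcal M)=O(\mu\log^5m)$, and Lemma 5.7 completes the proof. □

**Remark:** By (1) and Theorem 4.3, the exponent $1+\theta=\log_79$ cannot be lowered. We have not tried to optimise the power of the logarithm, either in general or for subclasses.

## 6 Application

Fix $0<\eta\le1/2$, and call a matroid on $m$ elements *rich* if it has at least $2^{\eta m}$ bases. All the matroids $\mathcal D_k(Q)$ are rich. In this section constants may depend on $\eta$ and on the class considered, and classes are closed under isomorphism.

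**Corollary 6.1** *Every binary balanced matroid with at least two bases satisfies*

$$\alpha=O\Big(\frac{p\,m^{1+\theta}\log^5m}{\log|\Omega|}\Big).$$

*The maximum of $\alpha/p$ over rich binary balanced matroids with at most $m$ elements is $\Omega(m^\theta/\log^2m)$ and $O(m^\theta\log^5m)$.*

**Proof.** The upper bounds follow from (1) and Theorem 5.8. For the lower bound, apply Theorem 4.3 to the largest $\mathcal D_k$ with at most $m$ elements. □

No intermediate exponent occurs in a minor–closed subclass.

**Corollary 6.2** *Let $\mathcal C$ be a minor–closed class of binary balanced matroids. If $\mathcal C$ contains every $\mathcal D_k$, then the maximum of $\alpha/p$ over its rich members with at most $m$ elements is $m^{\theta+o(1)}$. Otherwise every rich member satisfies $p/2\le\alpha=O(p\log^5m)$.*

**Proof.** The first case follows from Theorem 4.3 and Corollary 6.1. In the second, some fixed $\mathcal D_k$ is a minor of no member. Apply Theorem 5.8 and (1) for the upper bound, and [12] for the lower bound. □

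For classes closed under 2–sums we need not assume that the matroids are binary.

**Corollary 6.3** *Let $\mathcal C$ be a class of balanced matroids closed under minors and 2–sums. Then $\alpha/p$ is bounded by a polynomial in $\log m$ on the rich members of $\mathcal C$ if and only if $\mathcal C$ contains neither $U_{2,4}$ nor $AG(3,2)$.*

**Proof.** If $\mathcal C$ contains one of these matroids $Q$, it contains every $\mathcal D_k(Q)$, and Theorem 4.3 applies. Otherwise its members are binary, by Tutte's theorem, and $\mathcal D_1\notin\mathcal C$. Apply Corollary 6.2. □

**Example 6.4** *The fastest pointwise mixing:*

Take $p=1/(2mn)$. From a basis $x$ of minimum degree $\delta$ we have $P^t(x,x)\ge(1-p\delta)^t\ge e^{-2p\delta t}$. Pointwise mixing therefore takes $\Omega(\log|\Omega|/(p\delta))$ steps. A rich matroid has $n=\Omega(m)$, so on every rich binary balanced matroid this is

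$$\Omega(m^{2-\theta}/\log^5m).$$

On $\mathcal D_k$, Theorem 4.3 gives pointwise mixing in $O(m^{2-\theta}\log^3m)$ steps, where the bound of [12] is $O(m^2\log m)$. The spectral gap shows that $\mathcal D_k$ needs $\Omega(m^{2-\theta})$ steps even in total variation. For general matroids our obstruction concerns only the log–Sobolev constant and pointwise mixing.

**Example 6.5** *Beyond binary matroids:*

The matroids $\mathcal D_k(U_{2,4})$ are rich, balanced and ternary. Their exponent in Theorem 4.3 is $\log_3(4/3)=0.261\ldots$, which exceeds $\theta$. So the binary hypothesis in Corollary 6.1 cannot be dropped.
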